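# Shortest Velocity Intervals at High Confidence: A Capacity Formula for Gaussian Noise between White and Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for crustal velocities usually rest on a noise model selected from the data, although a random walk too weak to be selected can dominate the velocity error. We determine how short an interval can be when it must have level $1-\alpha$ under every Gaussian noise with stationary increments whose spectral slope lies between those of white noise and random walk. Consider a complete record of $n$ days, and let $\alpha\to0$ with $\log(1/\alpha)=O(n)$. The square of the optimal expected half-length is then asymptotic to the power needed to transmit $\log(1/\alpha)$ nats in $n$ steps through the differenced noise, so it is given by Shannon's water-filling formula. A single interval attains this limit uniformly over the class. It has finite-sample coverage under every gap pattern, and its cost is linear in $n$ for a given level and number of regressors. The formula extends to finitely many long outages. It also extends to Markov missingness when the noise has long memory and $\log(1/\alpha)$ is at most a small power of $n$. Under flicker noise of amplitude $\sigma$, with $\log(1/\alpha)=o(n)$, the limit for a complete record is $\sqrt{2\pi}\,\sigma\log(1/\alpha)/n$, whereas Wald intervals grow only as $\sqrt{\log(1/\alpha)}$.

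*Keywords:* GNSS Time Series, Honest Inference, Water-Filling, Missing Data, Model Selection, Long-Memory Processes

## 1 Introduction

Station velocities from Global Navigation Satellite Systems (GNSS) are the basic measurement of slow crustal deformation. In a plate interior the motions of interest are so small that the scientific conclusion often depends on the error bar. That error bar is governed by the noise at periods comparable to the whole record, where the data say least about it. In particular, monument motion may add a random walk that is hard to detect beneath flicker noise and yet greatly increases the velocity uncertainty (Johnson and Agnew, 1995; Langbein, 2012).

Voirol et al. (2026) recently introduced a fast wavelet-moment method, WAMORE, and used it to attach intervals to 14,379 North American signals. For each signal it selects one of six noise models and reports a Wald interval. Their largest disagreements with likelihood-based intervals occur when only one of the two methods selects a random walk. In their emulation study, coverage after selection approaches the nominal level only as the record grows. This raises a question that does not depend on the estimator: *how short can a velocity interval be if it must remain valid whichever noise is present?*

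The size of their study suggests the regime in which to ask it. Simultaneous 95% coverage of 14,379 signals by the Bonferroni rule requires $\alpha\approx3.5\times10^{-6}$ for each. We show that the question has an exact answer as $\alpha\to0$.

**Contributions**: For Gaussian noise with stationary increments and spectral slope between white noise and random walk:

1. We prove a *finite-sample lower bound* on every valid interval, for every gap pattern, in the form of a water-filling formula (Theorem 1).
2. We construct an interval with *finite-sample coverage* for every gap pattern. It selects no noise model and, at a given level and number of regressors, runs in *linear time* (Theorem 2).
3. We show that it *attains the limit, including the constant*, as $\alpha\to0$ in a stated range. This holds uniformly over the class when there are finitely many outages, and over long-memory spectra under Markov missingness (Theorem 3). For complete records, the best exponential rate of non-coverage at a given expected length *equals a Shannon capacity* (Corollary 1).
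4. We show that, under white plus flicker noise, *restricting attention to parametric models cannot restore Wald-type lengths* at high confidence once a random walk is among the candidates (Theorem 4).

**Organization**: Section 2 describes the data. Section 3 gives the trajectory model and reviews earlier work. Section 4 presents the method and the main results, Section 5 evaluates them for power-law noise, and Section 6 concludes. All proofs are in the appendices.

## 2 Geodetic Time Series Data

One coordinate of one station is recorded on the days
$$T=\{0=t_0<t_1<\dots<t_N=n\},$$
with spacings $g_i=t_i-t_{i-1}$. Real records contain many short gaps and sometimes long outages. Those of Voirol et al. (2026) span more than ten years and have up to 40% of days missing. We take $T$ to be fixed or independent of the noise. Coverage and expected length are conditional on $T$.

Write $\Delta Y_t=Y_t-Y_{t-1}$. We call $w\in\mathbb R^n$ *observable* if it is constant on each $(t_{i-1},t_i]$. In that case $w^{\rm T}\Delta Y$ can be computed from the data.

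## 3 Current Modeling Approaches

We use the usual trajectory model (Bevis and Brown, 2014),
$$Y_t=b_0+bt+x(t)+\varepsilon_t,\qquad x\in\mathcal X. \tag{1}$$
Here $b$ is the velocity and $\mathcal X$ is a known space of dimension $p$, typically spanned by seasonal harmonics, offsets and exponential post-seismic relaxations.

The increments $\Delta\varepsilon_t$ form a centered stationary Gaussian process with autocovariance $\pi^{-1}\int_0^\pi\psi(\omega)\cos(h\omega)\,d\omega$ at lag $h$. With $s(\omega)=4\sin^2(\omega/2)$, the spectrum of the positions is $f=\psi/s$. Power-law noise has $f=\sigma^2s^{-\kappa/2}$, and $\kappa=0,1,2$ give white noise, flicker noise and random walk. Non-stationary power laws are always taken in this stationary-increment form.

### 3.1 Existing Methodologies

In geodesy, $\psi$ is fitted within parametric families by likelihood (Williams, 2003; Bos et al., 2013) or by wavelet moments (Voirol et al., 2026), and the fit is then treated as known. Langbein (2012) and Dmitrieva et al. (2017) study by simulation how a random walk can be missed. That inference after model selection need not be uniformly valid is well known (Leeb and Pötscher, 2005).

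In econometrics, Vogelsang (1998) gave trend tests that are asymptotically robust to a unit root. Pötscher and Preinerstorfer (2019) showed that conventional trend tests can fail badly when size is evaluated over a class of spectra. Müller (2007) and Müller and Watson (2022) control size by studentizing with low-frequency projections and bounding persistence by a benchmark model. We borrow both ideas.

The closest work is Dou (2024). It studies optimal fixed-level tests for a mean in a diagonal approximation to the model, with power directed at white noise. A least favorable spectrum that follows the benchmark up to a cutoff appears there, and clipped spectra are also familiar in robust detection (Kassam and Poor, 1985). We work in the exact model, evaluate length at every spectrum of the class, and attain all these optima with one procedure. To our knowledge the identity between optimal length and capacity (Shannon, 1949; Gallager, 1968) is new. Judging an honest interval separately at each parameter value follows Cai, Low and Xia (2013).

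## 4 Water-Filling Intervals

We first define the noise class and the quantity that governs length. We then give the bounds and the procedure, and finally turn to model selection.

### 4.1 A Nonparametric Noise Class

**Assumption 1 (Noise):** *The spectrum $\psi$ belongs to the class $\mathcal F$ of positive functions on $(0,\pi]$ such that $\psi$ is nondecreasing and $f=\psi/s$ is nonincreasing.*

The class is closed under sums and mixtures. It contains all power laws with $0\le\kappa\le2$ and all positively correlated AR(1) processes. It therefore also contains Matérn processes of smoothness at most $1/2$, which are mixtures of the latter. Within these parameter ranges it contains the six models of Voirol et al. (2026).

We consider intervals $\mathcal C$, possibly randomized, that do not change when a constant is added to the data. Such an interval is *honest* if $\mathbb P(b\in\mathcal C)\ge1-\alpha$ for all trajectories (1) and all $\psi\in\mathcal F$. For a given trajectory, let
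$$L=\log(1/\alpha),\qquad \Lambda(\psi)=\inf_{\mathcal C\text{ honest}}\ \tfrac12\,\mathbb E_\psi|\mathcal C|.$$
The infimum includes intervals designed specifically to be short at $\psi$.

Let $\nu$ be a finite measure, $\psi$ a positive function with integrable logarithm, and $\ell>0$. The *water level* $q$ and the *volume* $W$ are defined by
$$\frac12\int\log_+(q/\psi)\,d\nu=\ell,\qquad W(\psi,\nu;\ell)=\int(q-\psi)_+\,d\nu. \tag{2}$$
We use two measures on $(0,\pi]$:
$$\nu_m(d\omega)=\frac m\pi\,d\omega,\qquad \nu_T(d\omega)=\frac1\pi\sum_{i=1}^N\frac{\sin^2(g_i\omega/2)}{g_i\sin^2(\omega/2)}\,d\omega .$$
The $i$th term of $\nu_T$ has mass one and density at most $g_i/\pi$. Hence $\nu_T\le\nu_n$, with equality for a complete record. We write $W_m(\ell)=W(\psi,\nu_m;\ell)$.

### 4.2 Inference

The first result identifies velocities that no honest interval can reliably exclude.

**Theorem 1 (Lower Bound):** *Let $T$ and $\mathcal X$ be arbitrary, $\psi\in\mathcal F$ and $0<\ell<L$. If $\mathcal C$ is honest and $nh^2\le W(\psi,\nu_T;\ell)$, then*
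$$\mathbb P_\psi(b+h\notin\mathcal C)\le e^{-(\sqrt L-\sqrt\ell)^2}.$$
*Consequently,*
$$\Lambda(\psi)\ge\big\{1-e^{-(\sqrt L-\sqrt\ell)^2}\big\}\big\{W(\psi,\nu_T;\ell)/n\big\}^{1/2}.$$

To approach this bound we apply (2) to empirical variances in frequency bands. Gaps are handled by a clock that advances by at most $r$ between consecutive observations.

> **Algorithm 1: Water-Filling Interval**
>
> **Input:** The data, $T$, $\mathcal X$, $\alpha$ and an integer $r\ge1$. By default, $r$ is the largest $g_i$ not exceeding $\log^2n$, or 1 if there is none.
>
> 1. Set $\tau_i=\sum_{j\le i}\min(g_j,r)$, $m=\tau_N$, $k=\lceil L^{1/3}\rceil$, $\theta=k^2/n^2$ and $D=k^2+p$. Let $J$ be the largest integer with $J\le k^2$ and $(J+3)D\max\{1,2\pi(r-1)\}\le m$. If $J<1$ or $b$ is not estimable, return $\mathbb R$.
> 2. Minimize $\sum_tw_t^2+\theta^{-1}\sum_{t=0}^n(w_{t+1}-w_t)^2$, where $w_0=w_{n+1}=0$, over observable $w$ with $\sum_tw_t=1$ and $w\perp\Delta\mathcal X$. Call the minimum $v$ and set $\hat b=w^{\rm T}\Delta Y$.
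> 3. For $a\le(J+1)D$, let $\omega_a=\pi a/(m+1)$. Define $e_a(t)=\sqrt{2/(m+1)}\,\sin(\omega_a\tau_i)$ for $t\in(t_{i-1},t_i]$.
> 4. Split $\{1,\dots,n\}$ into $k^2$ consecutive blocks of length at most $2n/k^2$. Choose orthonormal $u_1,\dots,u_{JD}$ such that each $u_a$ lies in ${\rm span}(e_1,\dots,e_{a+D})$, sums to zero on every block, and is orthogonal to $\Delta\mathcal X$.
> 5. For $j\le J$, compute $S_j=(1+k^{-2})D^{-1}\sum_{a=(j-1)D+1}^{jD}(u_a^{\rm T}\Delta Y)^2$.
> 6. Set $L^*=(1+1/k)\{L+(J+1)\log(k+1)\}$ and solve $\frac D2\sum_j\log_+(\hat q/S_j)=L^*$ for $\hat q$.
>
> **Output:** $[\hat b-R,\hat b+R]$, where $R^2=vD\sum_j(\hat q-S_j)_+$.

**Theorem 2 (Coverage):** *For every $n$, $T$, $\mathcal X$, $r$ and $\alpha\in(0,1)$, Algorithm 1 is well defined and its output is honest. It uses $O\{nk^4(k^2+p)^2\}$ arithmetic operations and elementary function evaluations.*

Coverage needs no condition on the design. The exact constant requires the following one.

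**Assumption 2 (Design):** *The space $\mathcal X$ is spanned by a fixed number of harmonics with fixed frequencies in $(0,\pi)$, of offsets, and of exponential relaxations with fixed relaxation times. There are finitely many outages, possibly none, during which $t/n$ lies in fixed disjoint closed subintervals of $(0,1)$ of positive length. Offsets and relaxations start at fixed fractions of the record, which lie in $(0,1)$ and outside these subintervals.*

Under this assumption, in both cases below, $m/n$ tends to the fraction of the record outside outages.

**Theorem 3 (Optimal Length):** *Suppose that Assumptions 1 and 2 hold, $r$ has its default value, $L\to\infty$, and one of the following holds.*

*(a) All days outside the outages are observed, and $L\le c_0n$ for a fixed $c_0$.*

*(b) Outside the outages, days other than $0$ and $n$ are observed according to a fixed stationary two-state Markov chain with transition probabilities in $(0,1)$. For fixed $c_0>0$ and $\kappa\in(0,2]$, we have $f(\omega)\ge c_0f(\pi)\omega^{-\kappa}$ on $(0,\pi]$ and $L\le n^{\kappa/4}$.*

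*Let $H=\{W_m(L)/n\}^{1/2}$. Then, for large $L$,*
$$1-C\sqrt{\frac{\log L}{L}}\ \le\ \frac{\Lambda(\psi)}{H}\ \le\ \frac{\mathbb E_\psi R}{H}\ \le\ 1+C\,\frac{\log L}{L^{1/3}} .$$
*The constant $C$ and the threshold on $L$ do not depend on $n$ or $\psi$. In case (b), the inequalities hold for a set of patterns $T$ whose probability tends to one.*

**Remark 1:** Algorithm 1 does not use $\psi$, so to first order nothing is gained by tailoring an honest interval to the true spectrum. Seasonal terms, offsets and relaxations do not enter $H$. In case (b), neither does the rate of Markov missingness.

When $L$ is proportional to $n$, the theorem identifies an error exponent.

**Corollary 1 (Capacity):** *Consider complete records under Assumption 2, and fix $\psi\in\mathcal F$ and $h>0$. Let $\alpha_n(h)$ be the infimum of the $\alpha$ for which some honest interval has expected half-length at most $h$ at $\psi$. Then*
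$$\lim_{n\to\infty}\frac1n\log\frac1{\alpha_n(h)}=\frac1{2\pi}\int_0^\pi\log_+\frac q\psi\,d\omega,\qquad\text{where}\quad\frac1\pi\int_0^\pi(q-\psi)_+\,d\omega=h^2 .$$

The right-hand side is the capacity of the additive Gaussian channel with noise spectrum $\psi$ and input power $h^2$. The water level has a geodetic meaning. It is the daily variance of the least favorable hidden random walk, which raises the spectrum from $\psi$ to $\max(\psi,q)$.

At fixed levels and for arbitrary gaps we retain the order of magnitude.

**Proposition 1:** *Let $r=1$, $L\ge1$ and $N\ge(k^2+3)D$, and suppose that $b$ is estimable. Then $\mathbb E_\psi R\le C\sqrt{nv}\,\Lambda(\psi)$ for every $T$ and every $\psi\in\mathcal F$, where $C$ depends only on $p$ and on an upper bound for $n/N$. If $p=0$, then $nv\le36(n/N)^3$.*

### 4.3 Model Selection

The spectrum $\max(\psi,q)$ is not one of the usual parametric models, so the lower bound might seem to be caused by the size of $\mathcal F$. The next result shows that, under flicker noise, its order is already forced by the choice between two standard models.

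**Theorem 4 (Hidden Random Walk):** *Let $\psi=\sigma_0^2s+\sigma^2\sqrt s$ with $\sigma>0$ (white plus flicker noise). Let $L\to\infty$ and $L/n\to0$, with $T$ and $\mathcal X$ arbitrary.*

*(i) An interval that has level $1-\alpha$ under all the spectra $\psi+q$, $q\ge0$, has expected half-length at least $\{1-o(1)\}\sqrt\pi\,\sigma L/n$ at $\psi$.*

*(ii) Suppose that under $\psi$ an interval lies within $b\pm c\sigma\sqrt L/n$ with probability at least $1/2$, for a fixed $c>0$. Then, for some velocity and some $q>0$, its non-coverage under $\psi+q$ is at least*
$$\exp\big[-\{c/\sqrt\pi+o(1)\}\sqrt L\,\big].$$

Part (ii) applies to any selection rule that, when no random walk is present, usually returns a Wald interval with standard error of the order $\sigma/n$. Such an interval claims an error probability of $e^{-L}$. Its worst-case error probability is at least $e^{-O(\sqrt L)}$.

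## 5 Velocity Uncertainties in a Continental Network

For power-law noise the limit has a closed form.

**Corollary 2:** *Fix $\psi\in\mathcal F$ with $f(\omega)\sim\sigma^2\omega^{-\kappa}$ as $\omega\to0$, where $0\le\kappa\le2$. If $L/m\to0$, then*
$$H^2\sim\frac mn\cdot\frac{2\sigma^2}{3-\kappa}\Big(\frac{2\pi}{2-\kappa}\Big)^{2-\kappa}\Big(\frac Lm\Big)^{3-\kappa},$$
*where $\{2\pi/(2-\kappa)\}^{2-\kappa}$ is read as 1 when $\kappa=2$.*

Without outages this gives the following half-lengths. The last column shows the usual order when the noise is known.

| Dominant noise | Optimal honest half-length | Order with known noise |
|---|---|---|
| White | $\pi\sqrt{2/3}\,\sigma(L/n)^{3/2}$ | $\sigma L^{1/2}n^{-3/2}$ |
| Flicker | $\sqrt{2\pi}\,\sigma L/n$ | $\sigma L^{1/2}n^{-1}$ |
| Random walk | $\sqrt2\,\sigma(L/n)^{1/2}$ | $\sigma L^{1/2}n^{-1/2}$ |

Compare the flicker row with Theorem 4(i). Asymptotically, protection against the whole of $\mathcal F$ costs at most a factor $\sqrt2$ more than protection against one added random walk.

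Theorem 1 is already informative at the scale of the North American network, where $\alpha=0.05/14{,}379$ and $L\approx12.57$. Taking $\ell=5.6$ makes its probability bound smaller than $1/4$. For a record of ten years or more under flicker noise, $\{W_n(\ell)/n\}^{1/2}>14\sigma/n$. Every honest interval therefore has half-length at least $14\sigma/n$ with probability at least $1/2$.

For comparison, the least-squares slope on a complete record has asymptotic standard deviation $3\sigma/(\sqrt\pi n)$. Its Wald half-length at this level is about $7.9\sigma/n$.

## 6 Conclusion

For Gaussian noise between white and random walk, and for the designs and levels of Theorem 3, the shortest honest velocity interval is determined by the capacity of the differenced noise. Water-filling the empirical band variances attains this limit, and it keeps finite-sample coverage under any gaps.

The exact constant is asymptotic in $\alpha$, and the proved rate of convergence is slow. The tuning of Algorithm 1 was chosen for the proofs and has not been tested numerically, and we expect it to be conservative at conventional levels. For short-memory noise with Markov gaps we obtain only the constant-factor statement of Proposition 1. Non-Gaussian noise and undocumented offsets are not covered.

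## Appendices

Appendices A.1 and A.2 collect notation and properties of water-filling. Appendix A.3 proves the lower bounds, A.4 proves coverage, and A.5 proves the results on length. The corollaries are proved in A.6.

### A.1 Notation

Vectors in $\mathbb R^n$ are extended by zero to $\mathbb Z$. We write $\hat w(\omega)=\sum_tw_te^{\mathrm i\omega t}$, $(\nabla w)_t=w_{t+1}-w_t$, and
$$V_\psi(w)={\rm var}(w^{\rm T}\Delta\varepsilon)=\frac1\pi\int_0^\pi|\hat w|^2\psi\,d\omega .$$
Thus $V_1(w)=\|w\|^2$ and $V_s(w)=\|\nabla w\|^2$.

Let $\psi\in\mathcal F$ and $\theta\in(0,4]$, and let $q$ be the value of $\psi$ at the frequency where $s=\theta$. The two monotonicity conditions give
$$\frac{qs}{s+\theta}\le q\min(1,s/\theta)\le\psi\le q\max(1,s/\theta)\le q(1+s/\theta). \tag{3}$$
In particular $\psi$ is continuous. Since $s(\omega)/\omega^2$ decreases,
$$\psi(\omega)\ge\psi(y)\min(1,\omega^2/y^2)\qquad\text{for }\omega,y\in(0,\pi]. \tag{4}$$

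Finally, let $\phi(x)=x-1-\log x$ for $0<x\le1$, and $\phi(x)=0$ for $x>1$. This function is convex and nonincreasing. On $(0,1]$ it satisfies $(1-x)^2/2\le\phi(x)\le\log(1/x)$.

### A.2 Auxiliary Results

**Lemma 1:** *We have*
$$W(\psi,\nu;\ell)=\max_{q>0}\ q\Big\{2\ell-\int\phi(\psi/q)\,d\nu\Big\},$$
*and the maximum is attained at the water level. Moreover, $W$ is nondecreasing, concave and positively homogeneous in $\psi$, it is nonincreasing in $\nu$, and $\partial W/\partial\ell=2q$.*

*Proof.* The objective has derivative $2\ell-\int\log_+(q/\psi)\,d\nu$ in $q$. This derivative is nonincreasing and vanishes only at the water level, where the objective equals $\int(q-\psi)_+d\nu$. The function $q\phi(\psi/q)$ is jointly convex in $(\psi,q)$, so maximizing over $q$ leaves a concave function of $\psi$. Monotonicity and homogeneity can be read from the formula. The derivative in $\ell$ follows from the envelope theorem. ∎

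The next lemma shows that $W$ is stable under the changes of $\ell$ and $\nu$ that we need.

**Lemma 2:** *Let $\psi\in\mathcal F$ and $0<m\le n$.*

*(i) $\ell\,W_m'(\ell)/W_m(\ell)\le\max(6,4\ell/m)$.*

*(ii) If $\nu$ is the restriction of $\nu_m$ to $(0,\pi K/m]$, with $0<K\le m$, then $W(\psi,\nu;\ell)\le e^{2\ell/K}W_m(\ell)$.*

*(iii) Let $\nu$ be the restriction of $\nu_m$ to $(\pi K_0/m,\pi(K_0+K)/m]\subset(0,\pi]$. Let $\nu'$ have density at most $n/\pi$ and mass at most $K'$, where $K'\ge1$. Then*
$$W(\psi,\nu;\ell)\le W(\psi,\nu+\nu';\ell+\ell'),\qquad \ell'=K'\Big\{\max(1,\ell/K)+1+\log_+\frac{(K_0+\ell)n}{m}\Big\}.$$

*Proof.* (i) By Lemma 1 the ratio equals
$$\frac{2q\ell}{W_m(\ell)}=\frac{\int\log_+(q/\psi)\,d\omega}{\int(1-\psi/q)_+\,d\omega}.$$
If $\psi(\pi)<q/2$, then $W_m(\ell)\ge mq/2$ and the ratio is at most $4\ell/m$.

Otherwise $\{\psi<q/2\}$ is empty or is an interval $(0,y)$ with $\psi(y)=q/2$. Outside this set, $\log_+(q/\psi)\le2(1-\psi/q)_+$. On it, (4) bounds the numerator's integral by $(2+\log2)y$, while the denominator's integral is at least $y/2$. The ratio is therefore at most 6.

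(ii) Let $q$ be the level for $\nu$ and put $q_0=\min\{q,\psi(\pi K/m)\}$. By (2), $\frac K2\log(q/q_0)\le\ell$. Also $\phi(\psi/q)\ge\phi(\psi/q_0)$, and the latter vanishes beyond $\pi K/m$. Lemma 1 gives
$$W(\psi,\nu;\ell)\le\frac q{q_0}\,q_0\Big\{2\ell-\int\phi(\psi/q_0)\,d\nu_m\Big\}\le e^{2\ell/K}W_m(\ell).$$

(iii) Let $q$ be the level for $\nu$ and put $y=\pi\{K_0+\min(K,\ell)\}/m$. By (2), $\frac12\min(K,\ell)\log_+\{q/\psi(y)\}\le\ell$. Together with (4), this gives
$$\tfrac12\phi\{\psi(\omega)/q\}\le\max(1,\ell/K)+\log_+(y/\omega).$$
The last term decreases in $\omega$, so its integral against $\nu'$ is at most
$$\frac n\pi\int_0^{\pi K'/n}\log_+(y/\omega)\,d\omega\le K'\{1+\log_+(yn/\pi)\}.$$
Hence $\int\phi(\psi/q)\,d\nu'\le2\ell'$. Now evaluate the objective of Lemma 1 for $(\nu+\nu',\ell+\ell')$ at this $q$. ∎

### A.3 Lower Bounds

We need two lemmas. The first is a standard change of measure through Rényi divergences.

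**Lemma 3:** *Let $P=\bigotimes_i\mathcal N(0,\lambda_i)$ and $Q=\bigotimes_i\mathcal N(\delta_i,1)$, with $0<\lambda_i\le1$ and*
$$\tfrac12\sum_i\{\phi(\lambda_i)+\delta_i^2\}\le\ell<L .$$
*Let the event $\mathcal A$ depend on the observation and on independent randomness having the same law under $P$ and $Q$. If $Q(\mathcal A)\le e^{-L}$, then $P(\mathcal A)\le e^{-(\sqrt L-\sqrt\ell)^2}$.*

*Proof.* For one coordinate and $y>0$, a Gaussian integral gives
$$\log\mathbb E_P\Big(\frac{dP}{dQ}\Big)^y=-\frac y2\log\lambda-\frac12\log\{1+y(1-\lambda)\}+\frac{y\delta^2}2+\frac{y^2\delta^2\lambda}{2\{1+y(1-\lambda)\}} .$$
Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$ and $(1-\lambda)^2\le2\phi(\lambda)$, this is at most $y(1+y)\{\phi(\lambda)+\delta^2\}/2$. Summing over coordinates and applying Hölder's inequality,
$$P(\mathcal A)\le\big\{\mathbb E_P(dP/dQ)^y\big\}^{1/(1+y)}Q(\mathcal A)^{y/(1+y)}\le\exp\Big(y\ell-\frac{yL}{1+y}\Big).$$
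Take $1+y=\sqrt{L/\ell}$. ∎

Let $E$ be the $n\times N$ matrix whose $i$th column is the indicator of $(t_{i-1},t_i]$ divided by $\sqrt{g_i}$. Then $E^{\rm T}E=I$ and $\|E^{\rm T}\mathbf 1\|^2=n$. Our intervals depend on the data only through $E^{\rm T}\Delta Y$. The second lemma is a form of the trace inequality of Berezin (1972).

**Lemma 4:** *Let $x_1,\dots,x_N$ be the eigenvalues of ${\rm cov}(E^{\rm T}\Delta\varepsilon)$ under a bounded positive spectrum $\psi$. For every convex $\chi\ge0$ on $(0,\infty)$,*
$$\sum_i\chi(x_i)\le\int\chi(\psi)\,d\nu_T .$$

*Proof.* Let $y_i$ be orthonormal eigenvectors and $w_i=Ey_i$. Then $x_i$ is the mean of $\psi$ under the probability density $|\hat w_i|^2/\pi$. Apply Jensen's inequality and sum over $i$. The function $\sum_i|\hat w_i|^2/\pi$ is the same for every orthonormal basis of the range of $E$. For the columns of $E$ it is the density of $\nu_T$. ∎

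**Proof of Theorem 1.** Let $q$ be the level for $(\psi,\nu_T;\ell)$. The spectrum $\max(\psi,q)$ belongs to $\mathcal F$. Hence $\mathcal A=\{b+h\notin\mathcal C\}$ has probability at most $e^{-L}$ under this spectrum and velocity $b+h$. Now write
$$\psi=\min(\psi,q)+(\psi-q)_+,\qquad\max(\psi,q)=q+(\psi-q)_+ .$$
The two noises share an independent component with spectrum $(\psi-q)_+$, which we treat as auxiliary randomness.

Remove this component from $E^{\rm T}\Delta Y$, subtract the mean under velocity $b$, divide by $\sqrt q$, and rotate. The two remaining laws have the form of Lemma 3. The $\lambda_i$ are the eigenvalues for the spectrum $\min(\psi/q,1)$, and $\sum_i\delta_i^2=nh^2/q$. Lemmas 4 and 1 give
$$\frac12\sum_i\{\phi(\lambda_i)+\delta_i^2\}\le\frac12\int\phi(\psi/q)\,d\nu_T+\frac{W(\psi,\nu_T;\ell)}{2q}=\ell .$$
Lemma 3 proves the first claim. The second follows from $\mathbb E|\mathcal C|=\int\mathbb P(b+h\in\mathcal C)\,dh$ (Pratt, 1961). ∎

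**Proof of Theorem 4.** Compare $(b,\psi)$ with $(b+h,\psi+q)$, where $h\ne0$. After whitening the second law, we are in the setting of Lemma 3 with $\lambda_i=x_i/(x_i+q)$ and $\sum_i\delta_i^2\le nh^2/q$. We have $\phi(\lambda_i)=\chi(x_i/q)$, where
$$\chi(x)=\log(1+1/x)-\frac1{1+x}.$$
Since $\chi'(x)=-1/\{x(1+x)^2\}$, this function is decreasing and convex. It is the derivative of $x\log(1+1/x)$, so $\int_0^\infty\chi=1$.

We have $\psi\ge2\sigma^2\sin(\omega/2)\ge2\sigma^2\omega/\pi$. Dominated convergence then gives $\int_0^\pi\chi(\psi/q)\,d\omega\le\{1+o(1)\}q/\sigma^2$ as $q/\sigma^2\to0$. Choose $q=\sqrt\pi\sigma|h|$. By Lemma 4 and $\nu_T\le\nu_n$, as $h/\sigma\to0$,
$$\frac12\sum_i\{\phi(\lambda_i)+\delta_i^2\}\le\frac{nh^2}{2q}+\{1+o(1)\}\frac{nq}{2\pi\sigma^2}=\{1+o(1)\}\frac{n|h|}{\sqrt\pi\sigma}. \tag{5}$$

For (i), fix $\epsilon>0$. By (5) and Lemma 3, $\mathbb P_\psi(b+h\in\mathcal C)\to1$ uniformly over $0<|h|\le(1-\epsilon)\sqrt\pi\sigma L/n$. Integrate over $h$.

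For (ii), take $h=(1+1/L)c\sigma\sqrt L/n$ and let $\ell$ be the right-hand side of (5). Let $e^{-L_1}$ be the non-coverage under $(b+h,\psi+q)$. Since $\mathbb P_\psi(b+h\notin\mathcal C)\ge1/2$, Lemma 3 forces $\sqrt{L_1}\le\sqrt\ell+\sqrt{\log2}$. Finally, $\ell=\{c/\sqrt\pi+o(1)\}\sqrt L\to\infty$. ∎

### A.4 Coverage

The estimator and the contrasts are correlated in an unknown way. The following lemma allows for this. Its last step, from joint tails to the tail of a sum, is also used by Magureanu et al. (2014).

**Lemma 5:** *Let $(z_0,z)$ be a centered Gaussian vector, with $z\in\mathbb R^{JD}$, ${\rm var}(z_0)\le1$ and ${\rm cov}(z)\succeq I$. Let $\bar S_j$ be the mean square of the $j$th group of $D$ coordinates of $z$. Put $G_0=z_0^2/2$ and $G_j=D\phi(\bar S_j)/2$. Then*
$$\mathbb E\exp\Big(\beta\sum_{j=0}^JG_j\Big)\le(1-\beta)^{-(J+1)}\qquad\text{for }0<\beta<1 .$$

*Proof.* Fix $y_0,\dots,y_J\ge0$. For $j\ge1$, let $c_j\in(0,1]$ solve $D\phi(c_j)/2=y_j$ and put $\lambda_j=1/c_j-1$. Then
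$$\mathbf 1\{G_j\ge y_j\}\le\exp\{D\lambda_j(c_j-\bar S_j)/2\}.$$
Let $M$ be the diagonal matrix with entry $\lambda_j$ on group $j$. Since ${\rm cov}(z)\succeq I$,
$$\mathbb Ee^{-z^{\rm T}Mz/2}=\det\{I+M^{1/2}{\rm cov}(z)M^{1/2}\}^{-1/2}\le\prod_jc_j^{D/2}.$$

Weighting the law of $(z_0,z)$ by $e^{-z^{\rm T}Mz/2}$ and normalizing gives a centered Gaussian law with smaller covariance. To see this, write the vector as a linear image of a standard Gaussian vector, whose precision matrix the weight increases. Under the new law, $G_0\ge y_0$ therefore has probability at most $e^{-y_0}$. Combining these facts,
$$\mathbb P(G_j\ge y_j\text{ for all }j)\le e^{-y_0}\prod_{j\ge1}\big(c_je^{1-c_j}\big)^{D/2}=e^{-\sum_{j\ge0}y_j}.$$

Write $e^{\beta G_j}=1+\int_0^\infty\beta e^{\beta y}\mathbf 1\{G_j\ge y\}\,dy$ and expand the product over $j$. Applying the last bound to each term gives $\{1+\beta/(1-\beta)\}^{J+1}$. ∎

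**Proof of Theorem 2.** We may assume that step 1 does not return $\mathbb R$. Then $k^2\le n$ and $\theta\le1$.

*The algorithm is well defined.* For $c\in\mathbb R^{(J+1)D}$ and $0\le x\le m+1$, put
$$F(x)=\sqrt{2/(m+1)}\sum_ac_a\sin(\omega_ax).$$
Orthogonality of the discrete sines gives $\|F\|=\|c\|$ and $\|\nabla F\|^2=\sum_ac_a^2s(\omega_a)$. Let $\bar F$ equal $F(\tau_i)$ on $(\tau_{i-1},\tau_i]$. These cells have length at most $r$, so the Cauchy–Schwarz inequality gives $\|\bar F-F\|\le(r-1)\|\nabla F\|$. By the choice of $J$, this is at most $\|c\|/2$. Since $g_i\ge\tau_i-\tau_{i-1}$,
$$\Big\|\sum_ac_ae_a\Big\|\ge\|\bar F\|\ge\|c\|/2. \tag{6}$$
When $r=1$ the factor $1/2$ can be dropped.

The $e_a$ are thus linearly independent. The vector $u_a$ must satisfy $D+a-1$ homogeneous linear conditions in a space of dimension $a+D$, so it exists.

*Coverage.* Let $q$ be as in (3). The estimator $\hat b$ is unbiased, and ${\rm var}(\hat b)\le qv$ by (3). Each $u_a^{\rm T}\Delta Y$ has mean zero.

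Let $u$ be any combination of the $u_a$, and let $U$ be its sequence of partial sums. On a block of length $g$ the entries of $u$ sum to zero, so $U_t^2$ is at most $g/4$ times their sum of squares. Hence $\|U\|^2\le(n/k^2)^2\|u\|^2$. Since $|\hat u|^2=s|\hat U|^2$, the Cauchy–Schwarz inequality and (3) give
$$\|u\|^4\le V_{s/(s+\theta)}(u)\,\big(\|u\|^2+\theta\|U\|^2\big)\le q^{-1}V_\psi(u)(1+k^{-2})\|u\|^2 .$$

Lemma 5 therefore applies to $z_0=(\hat b-b)/\sqrt{qv}$ and $z_a=\{(1+k^{-2})/q\}^{1/2}u_a^{\rm T}\Delta Y$. With $\beta=k/(k+1)$, Markov's inequality gives $\mathbb P(\sum_jG_j>L^*)\le e^{-L}$. Outside this event,
$$(\hat b-b)^2\le vq\Big\{2L^*-D\sum_j\phi(S_j/q)\Big\}\le R^2 .$$
The last inequality is Lemma 1 for the measure with mass $D$ on each band.

*Cost.* Step 2 minimizes a tridiagonal quadratic form under $p+1$ constraints. Step 4 needs the Gram matrix of $(J+1)D$ vectors, an echelon basis for the constraints, and Gram–Schmidt orthogonalization. Step 6 is solved by sorting the $S_j$. The total is $O\{n(J+1)^2D^2\}$. ∎

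### A.5 Length

We first bound the expected band variances and then the design factor $v$. Let $B$ be the number of spacings with $g_i>r$, and put $\bar\omega_j=\pi(j+2)D/m$.

**Lemma 6:** *For $\psi\in\mathcal F$ and $j\le J$, we have $\mathbb ES_j\le(1+k^{-2})(1+\zeta)\psi(\bar\omega_j)$, where*
$$\zeta=\frac{16(B+1)^2[1+\log\{(J+1)D\}]}{D}+16\pi^2(J+1)\frac nm(r-1)^2\frac{f(\pi)}{f(\bar\omega_J)} .$$
*If $r=1$, the bound also holds with $\zeta=1$, whatever the value of $B$.*

*Proof.* Put $K=(j+1)D$, $\omega^*=\omega_{K+1}\le\bar\omega_j$, $\psi^*=\psi(\omega^*)$ and
$$\mathcal Q(u)=\frac1\pi\int_{\omega^*}^\pi|\hat u|^2\psi\,d\omega .$$
The $D$ contrasts of band $j$ are orthonormal and lie in the span of $e_1,\dots,e_K$. By (6), their coefficient matrix has operator norm at most 2. Therefore
$$\sum_{u\text{ in band }j}V_\psi(u)\le D\psi^*+4\sum_{a\le K}\mathcal Q(e_a). \tag{7}$$

Extend the clock by $\tau(t)=\tau_{i-1}+\min(t-t_{i-1},r)$ on $(t_{i-1},t_i]$, with $\tau(0)=0$ and $\tau(n+1)=m+1$. Let $A=\sqrt{2/(m+1)}$ and $\tilde e_a(t)=A\sin\{\omega_a\tau(t)\}$.

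The clock runs on at most $B+1$ intervals. On each of them, $\nabla\tilde e_a$ is a sinusoid with frequency $\omega_a$ and amplitude $A\sqrt{s(\omega_a)}$. Elsewhere it is zero. Summing geometric series gives, for $\omega_a<\omega\le\pi$,
$$|\widehat{\nabla\tilde e_a}(\omega)|\le\frac{(B+1)A\sqrt{s(\omega_a)}}{\sin\{(\omega-\omega_a)/2\}}\le\frac{\pi(B+1)A\sqrt{s(\omega_a)}}{\omega-\omega_a}.$$
Above $\omega^*$ we have $\psi\le\psi^*s/s(\omega^*)$, and $s(\omega_a)\le s(\omega^*)$. Hence
$$\mathcal Q(\tilde e_a)\le\frac{\pi(B+1)^2A^2\psi^*}{\omega^*-\omega_a}=\frac{2(B+1)^2\psi^*}{K+1-a}.$$

Next, $|e_a-\tilde e_a|\le A\omega^*(r-1)$ pointwise. Using $\psi\le4f(\pi)$ and $\psi^*\ge4(\omega^*)^2f(\omega^*)/\pi^2$, we obtain
$$\mathcal Q(e_a-\tilde e_a)\le2\pi^2\frac nm(r-1)^2\frac{f(\pi)}{f(\omega^*)}\,\psi^* .$$
Insert $\mathcal Q(e_a)\le2\mathcal Q(\tilde e_a)+2\mathcal Q(e_a-\tilde e_a)$ into (7) and sum over $a$. This gives the first claim.

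If $r=1$ and $u=\sum_{a\le K}c_ae_a$ has norm one, then $\|\nabla u\|^2=\sum_ac_a^2s(\omega_a)\le s(\omega^*)$. Thus $V_\psi(u)\le2\psi^*$ by (3). ∎

Let $\nu^\circ$ be the restriction of $\nu_m$ to $(3\pi D/m,\pi(J+3)D/m]$. The interval $(\bar\omega_j,\bar\omega_{j+1}]$ has mass $D$, and $\psi\ge\psi(\bar\omega_j)$ on it. Jensen's inequality and Lemmas 1 and 6 yield
$$\mathbb ER^2\le v(1+k^{-2})(1+\zeta)\,W(\psi,\nu^\circ;L^*). \tag{8}$$

**Lemma 7:** *In the setting of Theorem 3 and for large $L$, both $B$ and $n/m$ are bounded, and $nv\le1+C/k$. In case (b) this holds with probability tending to one.*

*Proof.* In case (a), $r=1$ and $B$ is the number of outages. In case (b), a union bound shows that, with probability tending to one, the chain has no run of $\log^2n-1$ or more missing days. Then only spacings that meet an outage can exceed $r$. In both cases $m$ equals the time outside outages up to $O(\log^2n)$.

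To bound $v$ we construct a feasible vector for step 2. Choose a fixed real filter $c_0,\dots,c_d$ with $\sum_jc_j=1$ that annihilates the harmonics and the exponentials in $\mathcal X$. This is possible because none of them is constant. For $x\in\mathcal X$ we then have $\sum_jc_j\Delta x_{t-j}=0$, unless an offset or a relaxation starts in $[t-d-1,t]$. Let $\mathcal B$ consist of these exceptional $t$, together with all $t\le d$ and all $t>n$. It is a union of a bounded number of intervals.

Let $T^\circ=\{t:t-d,\dots,t\in T\}$. Consider the stretches of $\lfloor n/k\rfloor$ days of the record adjacent to the intervals of $\mathcal B$. For large $k$ they avoid the outages, and their length tends to infinity. Each contains at least $M_0=\lceil c'n/k\rceil$ points of $T^\circ$, for a fixed $c'>0$. This is immediate in case (a). In case (b) it holds with probability tending to one, by the ergodic theorem.

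Define the distance between $t<t'$ as the number of points of $T^\circ$ in $[t,t')$, and set
$$w_t^\circ=\min\{1,{\rm dist}(t,\mathcal B)/M_0\},\qquad w_t=\sum_{j=0}^dc_jw^\circ_{t+j}.$$
The vector $w$ is supported in $\{1,\dots,n\}$. Since $\nabla w^\circ$ is supported in $T^\circ$, $\nabla w$ is supported in $T$, so $w$ is observable. Since $w^\circ$ vanishes on $\mathcal B$, we have $w\perp\Delta\mathcal X$.

Moreover, $w^\circ=1$ on all but $O(n/k)$ days, and $\nabla w^\circ$ has $O(M_0)$ nonzero entries, each of size at most $1/M_0$. Thus
$$\sum_tw_t=\sum_tw_t^\circ\ge n(1-C/k),\qquad\|w-w^\circ\|^2+\|\nabla w\|^2\le C\|\nabla w^\circ\|^2\le Ck/n .$$
Since $\|w^\circ\|^2\le n$ and $\theta=k^2/n^2$,
$$v\le\frac{\|w\|^2+\|\nabla w\|^2/\theta}{(\sum_tw_t)^2}\le\frac{1+C/k}{n}.\qquad∎$$

**Proof of Theorem 3.** We work with the patterns of Lemma 7. In both cases $L/m$ is bounded. Lemma 2(i) then shows that a relative change $\epsilon=o(1)$ in $L$ produces a relative change $O(\epsilon)$ in $W_m(L)$, uniformly in $\psi$.

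*Lower bound.* Spacings not exceeding $r$ contribute density at most $m/\pi$ to $\nu_T$. The others contribute a measure $\nu'$ with mass $B$ and density at most $n/\pi$. Hence $\nu_T\le\nu_m+\nu'$.

Put $\ell=(\sqrt L-\sqrt{\log L})^2$. Lemma 1 and Lemma 2(iii), with $K_0=0$ and $K=m$, give
$$W(\psi,\nu_T;\ell)\ge W_m(\ell-C\log L)\ge\big(1-C\sqrt{(\log L)/L}\big)W_m(L).$$
Theorem 1 now gives the first inequality. The second follows from Theorem 2.

*Upper bound.* The first term of $\zeta$ is $O(k^{-2}\log L)$. The second vanishes in case (a). In case (b), $k^4\log^2n=o(n)$, so $J=k^2$, and the second term is at most
$$Ck^2(\log n)^4(k^4/n)^\kappa\le Ck^{-1}\cdot k^{11}n^{-\kappa}\log^4n=o(1/k),$$
because $k^{11}=O(n^{11\kappa/12})$. In both cases $L^*=L\{1+O(k^{-1}\log L)\}$.

Suppose first that $J=k^2$, so that $JD\ge kL$. Use Lemma 2(iii) to add to $\nu^\circ$ the part of $\nu_m$ on $(0,3\pi D/m]$. This costs $\ell'=O(k^2\log L)$. Lemma 2(ii) then gives
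$$W(\psi,\nu^\circ;L^*)\le e^{C/k}\,W_m(L^*+Ck^2\log L). \tag{9}$$

If $J<k^2$, we are in case (a) and $(J+4)D>m$. Then $\nu_m-\nu^\circ$ has mass at most $4D$, and $JD\ge m/2$ because $D=O(n^{2/3})$. Lemma 2(iii) gives (9) directly.

Combining (8), (9) and Lemma 7, we obtain $\mathbb ER^2\le(1+Ck^{-1}\log L)H^2$. Finally, $\mathbb ER\le(\mathbb ER^2)^{1/2}$. ∎

**Proof of Proposition 1.** Here $m=N$, $J=k^2$ and $L\le JD\le N$. We use (8) with $\zeta=1$. Both $L^*$ and the cost $\ell'$ of restoring the interval $(0,3\pi D/m]$ are at most $CL$. The three parts of Lemma 2 therefore give $\mathbb ER^2\le CvW_N(L)$.

Theorem 1 with $\ell=L/4$, together with $\nu_T\le\nu_n$, gives $n\Lambda(\psi)^2\ge(1-e^{-1/4})^2W_n(L/4)$. By (2) and Lemma 2(i),
$$W_n(L/4)=\frac nN\,W_N\Big(\frac{LN}{4n}\Big)\ge W_N(L)/C .$$
This proves the first claim.

If $p=0$, let $w=\min(i,N+1-i)$ on $(t_{i-1},t_i]$. Then $\sum_tw_t\ge N^2/4$, $\|w\|^2\le N\sum_tw_t$ and $\|\nabla w\|^2\le2N$. Hence $v\le4/N+32n^2/N^3\le36n^2/N^3$. ∎

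### A.6 Proofs of the Corollaries

**Proof of Corollary 1.** For a complete record, $m=n$. The function $\mathcal P(c)=W_n(cn)/n$ does not depend on $n$, and it increases continuously and strictly from 0 to $\infty$. With $L=cn$, Theorem 3(a) shows that both $\Lambda(\psi)$ and $\mathbb E_\psi R$ tend to $\sqrt{\mathcal P(c)}$.

Expected half-length $h$ is therefore eventually attainable if $\mathcal P(c)<h^2$, and eventually unattainable if $\mathcal P(c)>h^2$. An interval that is honest for one $\alpha$ is honest for every larger one. The limit is thus $\mathcal P^{-1}(h^2)$, which is the stated expression by (2). ∎

**Proof of Corollary 2.** Let $\gamma=2-\kappa$ and suppose first that $\gamma>0$. For the function $\sigma^2\omega^\gamma$ and small $L/m$, equation (2) fills the interval $(0,y)$ with $y=2\pi L/(\gamma m)$. The volume is
$$\frac{m\sigma^2\gamma\,y^{\gamma+1}}{\pi(\gamma+1)},$$
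and dividing by $n$ gives the stated expression.

Given $\epsilon>0$, the function $\psi$ lies between $(1\pm\epsilon)\sigma^2\omega^\gamma$ on some interval $(0,y_0]$. As $L/m\to0$, the levels of all three functions tend to zero, so eventually only frequencies in $(0,y_0]$ are filled. Monotonicity and homogeneity in Lemma 1 give the claim.

If $\gamma=0$, the level lies between $\sigma^2$ and $\sigma^2+o(1)$ for all $\ell\le L$. Integrating $W_m'=2q$ gives $W_m(L)\sim2\sigma^2L$. ∎
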